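\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\e{\varepsilon}
\newcommand\cU{\mathcal{U}}
\newcommand\cR{\mathcal{R}}
\newcommand\cB{\mathcal{B}}
\newcommand\KL{\mathrm{KL}}
\newcommand\dist{\operatorname{dist}}
\newcommand\re{\operatorname{Re}}
\newcommand\one{\mathbf{1}}

\title{The sharp detection boundary for sparse aligned changes\\ under a composite null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether $s$ of the $p$ rows of a $p\times n$ matrix change at a common location, when the rows need not be constant under the null. The noise is independent standard Gaussian, $s\sim p^{1-\beta}$, $\log n=p^{a+o(1)}$ with $0\le a<1$, and the signal has size of order $\sqrt{\log p}$. We find the exact detection boundary for two kinds of null: the means lie in a given closed set, or every row has its own H\"older drift of known radius and exponent at most one. The answer is a variational formula. It is the plurisubharmonic envelope of the known boundary for constant rows, subject to being nonpositive on the null. For convex nulls the envelope equals the known boundary whenever $2(1-a)/3\le\beta<1-a$, and for smaller $\beta$ it can differ. For the one-sided null we bound it explicitly from both sides, and show that every monotone test, including one-sided Higher Criticism and Berk--Jones, misses the boundary when $\beta<3(1-a)/4$.
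\end{abstract}

\section{Introduction}

A change that is too weak to be seen in one sequence may become visible when many sequences are pooled. \citet{XG} determined how weak it can be, assuming that every sequence is constant in the absence of the change. Their two motivating applications both depart from this assumption.

\begin{enumerate}
\item \emph{Genetics.} When copy number profiles are searched for a recurrent gain, some individuals carry losses at the same locus, and all profiles carry small biases. The absence of a gain is an inequality on the means.
\item \emph{Neuroscience.} The baseline of each voxel in an fMRI scan drifts slowly. The absence of an abrupt change is a smoothness condition on the means.
\end{enumerate}

Pooling accumulates these departures over all $p$ rows, while the signal is present in only $s$ of them. We observe $X=\theta+E\in\R^{p\times n}$, where $E$ has independent standard Gaussian entries, and ask what can still be detected. Informally,
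\begin{align*}
&H_0:\ \text{every row of $\theta$ belongs to a given nuisance class},\\
&H_1:\ \text{at least $s$ rows leave this class through a change at a common location}.
\end{align*}
We call those rows \emph{carriers}. For fixed $a\in[0,1)$ and $\beta\in(0,1)$, we let $p\to\infty$ with
\begin{equation}\label{cal}
\log n=p^{a+o(1)},\qquad s=\lceil p^{1-\beta}\rceil,\qquad\text{and put}\quad N\coloneqq(1-a)\log p,\quad b\coloneqq\frac{\beta}{1-a}.
\end{equation}
The case $a=0$ includes every $n$ that is polynomial in $p$.

Without nuisance, a signal of standardized size $r\sqrt N$ on a short common segment is detectable if $b<q(r)$ and undetectable if $b>q(r)$ \citep{CW}, where
\begin{equation}\label{q}
q(r)\coloneqq\min_{1/2\le t\le1}\Big\{t+\frac{1-t}{2t}\,r^2\Big\}
=\begin{cases}(1+r^2)/2,& 0\le r\le1/\sqrt2,\\[2pt] 1-(\sqrt2-r)_+^2/2,& r>1/\sqrt2.\end{cases}
\end{equation}
Solving $b=q(r)$ for $r^2N$ gives the two logarithmic branches of the boundary of \citet{XG}.

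Our main result describes what replaces $q$. Let $K$ be the set of local mean vectors allowed under the null, in units of $\sqrt N$. Allow the mean to be complex, and define
\begin{equation}\label{env}
U_K(x)\coloneqq\sup\Big\{u(x):\ u\text{ plurisubharmonic},\ \ u\le0\text{ on }K,\ \ u(x'+iy)\le q(\dist(x',K))+\tfrac12|y|^2\Big\}.
\end{equation}
Then a signal $x$ is detectable if $b<U_K(x)$ and undetectable if $b>U_K(x)$. Thus the known boundary becomes the obstacle in an obstacle problem, and it remains correct exactly where the solution touches the obstacle. We prove this for aligned segments (Theorem \ref{seg}) and for a single changepoint under H\"older drift (Theorem \ref{drift}).

We do not have a closed form for $U_K$ in general, but the formula has explicit consequences (Theorems \ref{eval} and \ref{mono}). For $2/3\le b<1$, a convex nuisance costs nothing once the signal is measured by its distance from the null. For smaller $b$ it can be costly. Under the null that no mean is positive, the critical value of $r^2$ is positive for every $b>0$, and it is of order $b^4$ as $b\to0$. Monotone tests need order $b^2$.

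The proof uses the fact that the expectation of a bounded statistic is an entire function of the Gaussian mean. In one direction, convex duality turns detectability into a statistic, and the logarithm of its expectation competes in \eqref{env}. In the other, a weighted Bergman kernel turns any competitor in \eqref{env} into an entire function, which we estimate without bias in each row.

\subsection{Related literature in changepoint detection}

For constant null rows, \citet{LGS} found the minimax rate for one sparse changepoint. Sharp boundaries are due to \citet{CW} for segments, \citet{Chan} for sequential detection, and \citet{XG} for one or two changepoints. \citet{CWW} test for breaks in high-dimensional series with smooth trends by taking a maximum over rows, and \citet{LCWW} aggregate moving sums in $\ell^2$ for piecewise constant means. These two papers develop limit theory for particular statistics under dependence. We know of no published sharp boundary for sparse aligned changes in the presence of drift or of a one-sided null.

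\subsubsection{Organization of the paper}
Section \ref{main} states the results, Section \ref{conn} relates them to earlier work, and Section \ref{over} explains the constructions. Appendices \ref{proofs} and \ref{lemmas} contain the proofs.

\subsubsection{Notation}
We write $[p]=\{1,\dots,p\}$, $|\cdot|$ for a Euclidean or Hilbert norm, and $Z$ for a standard Gaussian vector. Points of a complexified space are written $z=x+iy$. The product $z\cdot z$ is bilinear, so $\re(z\cdot z)=|x|^2-|y|^2$. A continuous real function is \emph{plurisubharmonic} (psh) if it is subharmonic on every complex line; on $\CC$ this just means subharmonic. We write $P_x=\mathcal N(x,I/N)$, $\E_x$ for its expectation, and $P_G=\int P_x\,dG(x)$. The H\"older seminorm is $[f]_\alpha=\sup_{v\ne v'}|f(v)-f(v')|/|v-v'|^\alpha$.

\section{Main results}\label{main}

The \emph{risk} of a possibly randomized test is its largest Type I error plus its largest Type II error. The minimax risk $\cR$ is the infimum of the risk over all tests.

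We first make \eqref{env} precise. Let $K$ be a nonempty closed subset of a real Hilbert space. Let $\cU(K)$ be the set of continuous psh functions $u$ on the complexification such that
\begin{equation}\label{comp}
u\le0\ \text{ on }K,\qquad u(x+iy)\le q(\dist(x,K))+\tfrac12|y|^2\ \text{ for all }x,y,
\end{equation}
and such that $u=u\circ\Pi$ for some orthogonal projection $\Pi$ of the real space with finite rank. The last condition is automatic in $\R^d$. Put $U_K=\sup_{u\in\cU(K)}u$. The class $\cU(K)$ contains $0$ and is closed under finite maxima. At real points, $0\le U_K(x)\le q(\dist(x,K))\le1$.

\subsection{An aligned segment}

Fix $d\ge1$ and nonempty closed sets $K,S\subseteq\R^d$. We observe independent vectors $X_{jt}\sim\mathcal N(\theta_{jt},I_d)$ for $j\in[p]$ and $t\in[n]$. For a known length $\ell\le\sqrt n$, consider
\begin{equation}\label{segmodel}
\begin{aligned}
H_0:\ &\theta_{jt}\in\sqrt{N/\ell}\,K\ \text{ for all }j,t;\\
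H_1:\ &\text{on some interval of length $\ell$, at least $s$ rows are each constant with}\\
&\text{a value in $\sqrt{N/\ell}\,S$, and all other entries lie in $\sqrt{N/\ell}\,K$.}
\end{aligned}
\end{equation}
For $d=1$, the choice $K=[-c,c]$ describes bounded biases. We call $K=(-\infty,0]$, $S=[r,\infty)$ the \emph{one-sided problem}.

\begin{thm}\label{seg}
Assume \eqref{cal}, that $\{x\in S:\dist(x,K)\le4\}$ is bounded, and that either $\ell=1$ or $K$ is convex. Put $\beta^*\coloneqq(1-a)\inf_{x\in S}U_K(x)$. In problem \eqref{segmodel}:
\begin{enumerate}
\item (Lower Bound) If $\beta>\beta^*$, then $\cR\to1$.
\item (Upper Bound) If $\beta<\beta^*$, then $\cR\to0$.
\end{enumerate}
\end{thm}

The boundedness condition holds whenever $K$ is bounded, and in the one-sided problem.

\subsection{A single changepoint under drift}

Fix $\alpha\in(0,1]$, $\lambda>0$ and $c>0$. Let the entries be scalar, with
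\begin{equation}\label{driftmodel}
\theta_{jt}=f_j(t/n)+\delta_j\one\{t>t^*\},\qquad [f_j]_\alpha\le\lambda,\qquad t^*\in[n/4,3n/4]\cap\mathbb Z.
\end{equation}
The drifts $f_j$ and the location $t^*$ are unknown. Under $H_0$, every $\delta_j$ is zero. Under $H_1$, at least $s$ rows have $|\delta_j|\ge c\kappa$ and the others have $\delta_j=0$, where
\[
\kappa\coloneqq\lambda^{1/(2\alpha+1)}(N/n)^{\alpha/(2\alpha+1)}.
\]
After rescaling around $t^*$, null rows and carriers are described by two compact subsets of $L^2(\R)$:
\begin{align*}
K_R&\coloneqq\{f:\ f=0\text{ off }[-R,R],\ [f]_\alpha\le1\},\\
S_R(c)&\coloneqq\{g:\ g=0\text{ off }[-R,R],\ [g-\delta\one_{(0,\infty)}]_\alpha\le1\text{ for some }|\delta|\ge c\}.
\end{align*}
Define $\cB_\alpha(c)\coloneqq\inf_{R>0}\inf_{g\in S_R(c)}U_{K_R}(g)$.

\begin{thm}\label{drift}
Assume \eqref{cal} and $n/\log p\to\infty$. Put $\beta^*\coloneqq(1-a)\cB_\alpha(c)$. In problem \eqref{driftmodel}:
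\begin{enumerate}
\item (Lower Bound) If $\beta>\beta^*$, then $\cR\to1$.
\item (Upper Bound) If $\beta<\beta^*$, then $\cR\to0$. One sequence of tests, not depending on $(c,\beta)$, achieves this for all such pairs.
\end{enumerate}
\end{thm}

In both theorems the upper bound remains true if, under $H_1$, the means of the non-carriers are arbitrary.

\subsection{Evaluating the boundary}

Define the nondecreasing function
\[
\underline q(r)\coloneqq\begin{cases}\frac23(\sqrt3\,r)^{1/2},&0\le r\le1/\sqrt3,\\ q(r),&r>1/\sqrt3.\end{cases}
\]

\begin{thm}\label{eval}
Let $K$ be a nonempty closed convex set, let $x\notin K$, and put $r=\dist(x,K)$.
\begin{enumerate}
\item We have $\underline q(r)\le U_K(x)\le q(r)$. In particular, $U_K(x)=q(r)$ whenever $q(r)\ge2/3$.
\item If $K\subseteq\R^d$ lies in a hyperplane that does not contain $x$, then $U_K(x)=q(r)$.
\item If $K=(-\infty,0]$ and $r\le1/\sqrt3$, then $U_K(r)\le\frac{8}{3\pi}\arctan\big((\sqrt3\,r)^{1/2}\big)$.
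\item For drift, $\underline q(r_\alpha(c))\le\cB_\alpha(c)\le q(r_\alpha(c))$, where
\[
r_\alpha(c)^2\coloneqq\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}\Big(\frac c2\Big)^{2+1/\alpha}.
\]
The second inequality is strict for small $c$, because $\limsup_{c\to0}\cB_\alpha(c)\le\alpha/(2\alpha+1)$.
\end{enumerate}
\end{thm}

For $2/3\le b<1$, the smallest detectable jump under drift is therefore $c\kappa$, where $c$ solves the explicit equation $q(r_\alpha(c))=b$.

Call a test \emph{monotone} if its rejection probability is a nondecreasing function of every entry of $X$. This class contains the scans of one-sided Higher Criticism and Berk--Jones statistics, and every other rule that combines one-sided $p$-values monotonically.

\begin{thm}\label{mono}
Consider the one-sided problem under \eqref{cal}, with $0<r<\sqrt2$. Put $q_0(r)\coloneqq\sqrt2\,r-r^2/2$.
\begin{enumerate}
\item (Lower Bound) If $b>q_0(r)$, every sequence of monotone tests has risk at least $1-o(1)$.
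\item (Upper Bound) If $b<q_0(r)$, some sequence of monotone tests has risk tending to zero.
\end{enumerate}
Moreover, $q_0(r)<\underline q(r)$ for $r<1/\sqrt2$.
\end{thm}

The table collects the resulting critical values of $r^2$. Its second row gives an interval that contains the critical value when $b<2/3$.
\begin{center}
\renewcommand\arraystretch{1.4}
\begin{tabular}{l|ccc}
 & $0<b<\frac23$ & $\frac23\le b\le\frac34$ & $\frac34<b<1$\\ \hline
null $\{0\}$ & $(2b-1)_+$ & $2b-1$ & $2(1-\sqrt{1-b})^2$\\
null $(-\infty,0]$, all tests & $\big[\frac13\tan^4\frac{3\pi b}8,\ \frac{27}{16}b^4\big]$ & $2b-1$ & $2(1-\sqrt{1-b})^2$\\
null $(-\infty,0]$, monotone tests & $2(1-\sqrt{1-b})^2$ & $2(1-\sqrt{1-b})^2$ & $2(1-\sqrt{1-b})^2$
\end{tabular}
\end{center}

Our theorems concern signals of order $\sqrt{\log p}$. They do not give the rate when the critical signal is of smaller or larger order, and they do not cover $\beta=\beta^*$.

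\section{Connections to related works}\label{conn}

\subsection{Related literature in sparse signal detection}

For a simple null, \citet{CaiWu} and \citet{Kot} give general formulas for the boundary of a sparse mixture, in terms of large deviations of a likelihood ratio. For a composite null, the least favorable mixtures are themselves unknown. Formula \eqref{env} gives the boundary without identifying them.

Composite nulls have mostly been studied at the level of rates. Examples are positivity and other convex constraints \citep{JN,BCG}, sparsity constraints \citep{CV}, and norm balls \citep{Ing01,KMWB}. \citet{ZSS} show that conservative $p$-values reduce the power of standard global tests, and propose a conditional, non-monotone remedy. Theorem \ref{mono} shows that some departure from monotonicity is necessary.

Several of our ideas have precedents. Testing between convex hulls through a closest pair goes back to Le Cam and Birg\'e \citep[see][]{LeCam}. The duality between moment-matching priors and unbiased estimates of polynomials appears in \citet{LNS} and \citet{CL}. \citet{PW} combine such a duality with the three lines theorem to obtain estimation rates. The approximation of a psh function by Bergman kernels is due to \citet{Dem}. Our contribution is to show that the envelope \eqref{env} is the exact detection boundary, and to draw the consequences.

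\subsection{Connection to the Ingster--Donoho--Jin boundary and to \citet{XG}}

For $K=\{0\}$, part 2 of Theorem \ref{eval} gives $U_K(x)=q(|x|)$. Theorem \ref{seg} then reduces to the boundary of \citet{Ing97} and \citet{DJ} when $a=0$, and to the logarithmic branches of \citet{CW} when $a>0$.

\citet{XG} observe that inflating the dimension explains their dense branch but not the others. In our theorems $a$ enters only through $N$ and $b$. Hence, on the $\sqrt{\log p}$ scale and for every null considered here, a search over $e^L$ locations has the effect of replacing $(p,s)$ by $(p/L,s/L)$.

\begin{remark}
Suppose $a=0$, and let $K\subseteq\R$ be a closed interval containing $0$. Consider the single changepoint model of \citet{XG}, in which row $j$ has normalized change $x_j\sqrt N$ at a common unknown time. Test whether all $x_j\in K$, against the alternative that at least $s$ of them lie in $S$ and the rest in $K$. The boundary is again that of Theorem \ref{seg}. Indeed, the lower bound for $a=0$ needs only one location. For the upper bound, the standardized CUSUM contrast of row $j$ at any time has mean $\varrho x_j\sqrt N$ with $\varrho\in(0,1]$, and $\varrho=1$ at the changepoint. So the table also describes their one-sided problem when rows may move in the opposite direction.
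\end{remark}

\section{Overview of calculations}\label{over}

\subsection{Upper bound}

At each location, each row is reduced to a vector $Y_j\sim P_{x_j}$, and we reject if $\sum_jT(Y_j)>4p$ somewhere. Put $m(x)=\E_xT$. Up to small changes in the exponents, this test succeeds if
\begin{equation}\label{wish}
|T|\le e^N,\qquad \E_xT^2\le e^N\ \text{and}\ 0\le m(x)\le1\ \text{ on }K,\qquad m(x)\ge e^{bN}\ \text{ on }S.
\end{equation}
Given $u\in\cU(K)$, we construct an entire function $m$ that is nonnegative and of size about $e^{Nu}$ at real points. We then take $T(w)=\E\,m(w+iZ/\sqrt N)$, which is unbiased for $m$. The second inequality in \eqref{comp} yields the two bounds on $T$.

In the one-sided problem, a threshold count corresponds to $u=\re(\sqrt2z-z^2/2)$. The improvement comes from $u=A\re\sqrt z$, which corresponds to $m(z)=\cosh(NA\sqrt z)$. This function oscillates on the null half-line and grows very quickly just outside it.

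\subsection{Lower bound}

We compare a mixture over $K$ with another mixture over $K$ that is contaminated by a small fraction of carriers. If all such pairs are far apart, the minimax theorem produces one statistic satisfying \eqref{wish}. H\"older's inequality then shows that $N^{-1}\log|m|$ essentially satisfies \eqref{comp}. Optimizing the H\"older exponent produces the minimum in \eqref{q}. So if $U_K(x)<b$, some pair is close. We use its first member at every location and hide the second at a random one.

\appendix

\section{Proofs}\label{proofs}

\textbf{Organization of the proofs.} The lower bounds rest on Lemmas \ref{pair} and \ref{hide}, and the upper bounds on Lemmas \ref{stat} and \ref{sum}. None of the lemmas in Appendix \ref{lemmas} depends on this appendix.

\subsection{Lower Bound for Theorem \ref{seg}}\label{LB1}

Choose $x_1\in S$ and numbers with $U_K(x_1)<b_0<b_1<b$. By Lemma \ref{basic}(3), we may replace $K$ by its intersection with a large ball and still have $U_K(x_1)\le b_0$. Put $\e=e^{-b_1N}$. Lemma \ref{pair} gives $P=P_{G_0}$ and $Q=(1-\e)P_{G_1}+\e P_{x_1}$ with
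\begin{equation}\label{klsmall}
p\,\KL(Q\|P)\le p^{\,a-(1-a)\zeta}\quad\text{for some fixed }\zeta>0.
\end{equation}

Take $M=\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$. Under the null prior, each row is constant on each interval, with value $\sqrt{N/\ell}$ times an independent draw from $G_0$. Under the alternative prior, one interval is chosen uniformly, and on it $G_0$ is replaced by the mixture of $G_1$ and the point mass at $x_1$, with weights $1-\e$ and $\e$. Leftover columns have a fixed null mean.

The interval sums divided by $\sqrt{\ell N}$ are sufficient, and their laws are $P$ or $Q$. The bound \eqref{klsmall} tends to zero if $a=0$, and is $o(\log M)$ if $a>0$. By Lemma \ref{hide}, the total variation distance between the two mixtures tends to zero. The number of draws of $x_1$ is Binomial$(p,\e)$, and $p\e/s\to\infty$. So the alternative prior gives $H_1$ probability $1-o(1)$, and $\cR\to1$. \qed

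\subsection{Lower Bound for Theorem \ref{drift}}

Put $h\coloneqq N/\kappa^2$. Then $\kappa=\lambda(h/n)^\alpha$, $h\to\infty$ and $n/h\to\infty$. If $a>0$, then also $\log(n/h)=p^{a+o(1)}$. When time is measured in units of $h$ and means in units of $\kappa$, the drift condition reads $[f]_\alpha\le1$.

Choose $R$ and $g\in S_R(c)$ with $U_{K_R}(g)\le b_0<b_1<b$. Let $\Pi$ project $L^2(\R)$ onto the span of the indicators of those cells $((k-1)/h,k/h]$, $k\in\mathbb Z$, that meet $[-R,R]$. Since $h\kappa^2=N$, observing $P_{\Pi f}$ is equivalent to observing unit-variance Gaussian variables whose means are $\kappa$ times the cell averages of $f$. By Lemma \ref{basic}(1), $U_{\Pi K_R}(\Pi g)\le b_0$. Lemma \ref{pair} is uniform in the dimension, so it gives priors $G_0,G_1$ on $\Pi K_R$ satisfying \eqref{klsmall}. They are finitely supported, and we lift them to $K_R$.

Place $M\asymp n/h$ integer centers in $[n/4,3n/4]$, spaced $\lceil(4+4^{1/\alpha})Rh\rceil$ apart. In each row, attach an independent draw from $G_0$ to each center. Under the alternative, at one uniformly chosen center, use $g$ with probability $\e=e^{-b_1N}$ and a draw from $G_1$ otherwise. Let $F$ be the sum of the translated functions. The row of $\theta$ is $\kappa$ times the cell averages of $F$.

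We check that this row is admissible. We have $|F|\le R^\alpha$, and the jump of $g$ has size at most $2R^\alpha$. After the step, if any, is subtracted from $F$, the oscillation is at most $4R^\alpha$. This gives the H\"older condition for points at distance at least $4^{1/\alpha}R$. The interval between two closer points meets the support of at most one summand, so the condition holds for them too. Taking cell averages preserves it. The proof now ends as in Section \ref{LB1}. \qed

\subsection{Upper Bound for Theorem \ref{seg}}

Choose $b<b_1<\inf_SU_K$. The set $S_0=\{x\in S:\dist(x,K)\le4\}$ is compact. Each of its points has a neighborhood on which some member of $\cU(K)$ exceeds $b_1$. A finite maximum therefore gives $u_0\in\cU(K)$ with $u_0>b_1$ on $S_0$. Let $T$ be the statistic of Lemma \ref{stat}.

For each interval $I$ of length $\ell$, put $Y_{jI}=(\ell N)^{-1/2}\sum_{t\in I}X_{jt}$, which has law $P_x$ for some $x$. Under $H_0$ we have $x\in K$, because $\ell=1$ or $K$ is convex. For a carrier on the true interval we have $x\in S$. Lemma \ref{sum}, applied to the variables $T(Y_{jI})$, completes the proof. \qed

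\subsection{Upper Bound for Theorem \ref{drift}}

The map $D_\tau f=\tau^\alpha f(\cdot/\tau)$ is $\tau^{\alpha+1/2}$ times an isometry of $L^2(\R)$. It maps $K_R$ onto $K_{\tau R}$ and $S_R(c)$ onto $S_{\tau R}(\tau^\alpha c)$. By Lemma \ref{basic}(2),
\begin{equation}\label{leftcont}
\cB_\alpha(\tau^\alpha c)\ge\tau^{2\alpha+1}\cB_\alpha(c),\qquad0<\tau\le1.
\end{equation}
So we can fix $\eta\in(0,1)$ and $b_2<\cB_\alpha(c')$, where $c'=c/(1+\eta)$, such that $b_1\coloneqq(1-\eta)b_2>b$. Put $N'=(1-\eta)N$ and $h=N/\kappa^2$.

\emph{Step 1: a cutoff.} Let $C_\eta=1+2/\sqrt\eta$, $\omega=\alpha\eta/(C_\eta+17)$, $R=e^{1/\omega}$ and $\chi(v)=(1-\omega\log_+|v|)_+$. For $|v'|\le|v|$, the inequality $\log(1+x)\le x^\alpha/\alpha$ gives
\[
|\chi(v)-\chi(v')|\le\frac\omega\alpha\Big(\frac{|v-v'|}{\max(1,|v'|)}\Big)^\alpha .
\]
Suppose $[f]_\alpha\le1$ and $|f(0)|\le C_\eta$. Then $|f(v')|\le(C_\eta+1)\max(1,|v'|)^\alpha$, so $[\chi f]_\alpha\le1+\omega(C_\eta+1)/\alpha$. Also $[(\chi-1)\one_{(0,\infty)}]_\alpha\le\omega/\alpha$. Hence
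\begin{equation}\label{cut}
\tilde g\coloneqq\frac{\chi\,(f+\delta\one_{(0,\infty)})}{1+\eta}
\end{equation}
belongs to $K_R$ if $\delta=0$, and to $S_R(c')$ if $c\le|\delta|\le16$.

\emph{Step 2: a projection.} By compactness, there is $u_0=u_0\circ\Pi\in\cU(K_R)$ with $u_0>b_2$ on $S_R(c')$. Enlarge the range of $\Pi$ so that it contains $e_0=(\one_{(0,1]}-\one_{(-1,0]})/\sqrt2$. On $K_R$ we have $|\langle\cdot,e_0\rangle|\le1/\sqrt2$. If $|\delta|>16$, then $|\langle\tilde g,e_0\rangle|\ge15/(2\sqrt2)$, so $\dist(\Pi\tilde g,\Pi K_R)>4.5$. By Lemma \ref{basic}(1), Lemma \ref{stat} applies to the sets $\Pi K_R$ and $\Pi S_R(c')$, with $N'$ and $b_2$ in place of $N$ and $b_1$. Let $T$ be its statistic.

\emph{Step 3: reduction of a row.} Fix a row $X$ and a location $t\in[n/4,3n/4]$. Suppose that the row has no jump, or that $t=t^*$. Its mean at time $t+k$ is then $\kappa\{f(k/h)+\delta\one\{k>0\}\}$, where $f$ can be extended to $\R$ with $[f]_\alpha\le1$. With an independent Gaussian vector $Z$, put
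\[
X'=X+\sqrt{(1-\eta)/\eta}\,Z,\qquad X''=X-\sqrt{\eta/(1-\eta)}\,Z.
\]
These vectors are independent and have the same mean as $X$. Their entries have variances $1/\eta$ and $1/(1-\eta)$.

Let $\hat f$ be the average of $X'_{t+k}/\kappa$ over $-\lceil h\rceil<k\le0$. Its bias for $f(0)$ is at most $1$ and its variance is at most $1/(\eta N)$. Thus $|\hat f-f(0)|\le C_\eta$, except with probability $2e^{-2N}$.

Let $W$ be the step function equal to $X''_{t+k}/\kappa$ on $((k-1)/h,k/h]$. For any unit vector $e\in L^2$, the variance of $\langle\chi W,e\rangle$ is at most $1/N'$, by Cauchy--Schwarz on each cell. We can therefore add independent Gaussian noise to $\Pi\{\chi(W-\hat f)\}/(1+\eta)$ to obtain a vector $Y$ whose conditional covariance, given $\hat f$, is exactly $I/N'$. Its conditional mean is within $\sqrt{2R}\,h^{-\alpha}=o(1)$ of $\Pi\tilde g$, where $\tilde g$ is \eqref{cut} with $f-\hat f$ in place of $f$.

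\emph{Step 4: conclusion.} Property (i) of Lemma \ref{stat} holds conditionally for every row, whatever its mean, and hence it holds unconditionally. By Steps 1--3, a null row has $\E T(Y)\le2+4Ve^{-2N}\le3$. A carrier at $t=t^*$ has $\E T(Y)\ge(1-2e^{-2N})e^{b_1N}$. Lemma \ref{sum} gives a test whose risk tends to zero.

To remove the dependence on $(c,\beta)$, enumerate the rational pairs with $\beta<(1-a)\cB_\alpha(c)$. Reject if any of the first $k_p$ corresponding tests rejects, where $k_p\to\infty$ so slowly that the sum of their Type I errors tends to zero. By \eqref{leftcont}, the alternative for any detectable pair is contained in the alternative for one of these rational pairs. \qed

\subsection{Proof of Theorem \ref{eval}}

We use the following form of the maximum principle. If a subharmonic function on the unit half-disc is at most $0$ on the diameter and at most $1$ on the arc, then on the axis of symmetry, at distance $w$ from the center, it is at most
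\begin{equation}\label{half}
(4/\pi)\arctan w.
\end{equation}
This follows by comparison with $(2/\pi)\arg\frac{1+z}{1-z}$ on the upper half-disc.

\subsubsection*{Part 1}
The upper bound is part of the definition. For the lower bound, let $x_0$ be the point of $K$ nearest to $x$, and put $L(z)=(z-x_0)\cdot(x-x_0)/r$. Then $L\le0$ on $K$, $\re L(z)\le\dist(\re z,K)$, and $|\operatorname{Im}L(z)|\le|\operatorname{Im}z|$. So $v\circ L\in\cU(K)$ for every $v\in\cU((-\infty,0])$, and it suffices to treat $K=(-\infty,0]$ at the point $r$.

Write $z=\xi+iy\in\CC$. The harmonic function $v_0(z)=\re(\sqrt2z-z^2/2)=q_0(\xi)+y^2/2$ satisfies \eqref{comp}, and so do its translates to the right. This proves the claim for $r\ge1/\sqrt2$.

Now let $1/\sqrt3\le r\le1/\sqrt2$. Put $\gamma=2r^2/(1+r^2)\in[1/2,2/3]$ and
\[
v_1(z)=\tfrac12(1+r^2)\re\big((z/r)^\gamma\big),
\]
with the principal branch. This function is continuous, and harmonic off $K$. Near the negative axis it is the maximum of its two harmonic continuations. So it is subharmonic on $\CC\setminus\{0\}$, and hence on $\CC$ by continuity. On $K$ it is nonpositive, because $\cos\gamma\pi\le0$.

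For $\varrho\ge0$, the weighted AM--GM inequality gives
\[
(\varrho/r)^\gamma\le1-\frac\gamma2+\frac\gamma2\,\frac{\varrho^2}{r^2}=\frac{1+\varrho^2}{1+r^2}.
\]
Thus $v_1(z)\le(1+|z|^2)/2$ everywhere. If $\xi\le0$, then $\phi=|\arg z|\in[\pi/2,\pi]$, and $\cos\gamma\phi\le\cos(\phi/2)\le\sin\phi\le\sin^\gamma\phi$. In that case $\re z^\gamma\le|y|^\gamma$, so $v_1(z)\le(1+y^2)/2$. Hence $v_1$ satisfies \eqref{comp} on the half-plane $\xi\le1/\sqrt2$.

On the line $\xi=1/\sqrt2$ we have $v_0=(1+|z|^2)/2\ge v_1$. Let $v=\max(v_0,v_1)$ to the left of this line and $v=v_0$ elsewhere. Then $v$ is continuous. It is subharmonic because $v\ge v_0$, with equality on the line. So $v\in\cU(K)$, and $v(r)\ge(1+r^2)/2=q(r)$. Finally, the function $v$ built for $r=1/\sqrt3$ is at least $\frac23(\sqrt3\,r')^{1/2}$ at each $r'\in(0,1/\sqrt3)$.

\subsubsection*{Part 2}
The function $q(\varrho)+\varrho^2/2$ is convex and nondecreasing. Both $\dist(\cdot,K)$ and $|\cdot|^2-\dist(\cdot,K)^2$ are convex. Hence $q(\dist(\cdot,K))+|\cdot|^2/2$ is convex. Evaluating it at $\re z$ and subtracting $\re(z\cdot z)/2$ shows that
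\[
\Omega(z)\coloneqq q(\dist(\re z,K))+|\operatorname{Im}z|^2/2
\]
is psh. Let $\{L=0\}$ be the hyperplane, with $L$ affine and of unit gradient. Since $\log\varrho\le\varrho^2/4$, we have $\log|L|-\re(L^2)/4\le|\operatorname{Im}z|^2/2$. So for $\eta\in(0,1)$,
\[
\max\big\{0,\ (1-\eta)\Omega+\eta\big(\log|L|-\re(L^2)/4\big)\big\}\in\cU(K).
\]
Evaluate at $x$ and let $\eta\to0$.

\subsubsection*{Part 3}
Every $u\in\cU(K)$ is at most $2/3$ on the circle $|z|=1/\sqrt3$. Apply \eqref{half} to $w\mapsto\frac32u(w^2/\sqrt3)$ on the right half-disc.

\subsubsection*{Part 4}
Let $g\in S_R(c)$ and $f\in K_R$. The difference $e=g-f$ satisfies $|e(v)-e(-v)|\ge c-2(2v)^\alpha$ for $v>0$. Therefore
\[
|e|^2\ge\int_\R\big(c/2-|2v|^\alpha\big)_+^2\,dv=r_\alpha(c)^2.
\]
Equality holds for $f_0(v)=\operatorname{sgn}(v)\min\{|2v|^\alpha/2,c/4\}$ and $g_0=(c/2)\operatorname{sgn}-f_0$, and $[f_0]_\alpha\le1$. These two functions agree and are locally constant outside a bounded set. Multiply both by the trapezoid that equals $1$ on $[-R/2,R/2]$ and $0$ off $[-R,R]$. For large $R$, the products lie in $K_R$ and $S_R(c)$ and have the same difference. Part 1 now gives both bounds on $\cB_\alpha(c)$.

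For the last claim, fix small $\sigma,\eta>0$ and define
\[
g_\gamma(v)=\sigma e^{\gamma^2}v^\gamma(1-v)\one_{(0,1]}(v),\qquad-\tfrac12+\eta\le\re\gamma\le\alpha.
\]
This is a bounded holomorphic family in complex $L^2$, and its member at $\gamma=0$ lies in $S_1(\sigma)$. For $u\in\cU(K_\tau)$, put $\phi(\gamma)=u(D_\tau g_\gamma)$, which is subharmonic. Since $0\in K_\tau$, we have $u(z)\le(1+|z|^2)/2$. So $\phi\le1/2+o(1)$ as $\tau\to0$, uniformly in $\gamma$ and $u$.

When $\re\gamma=\alpha$, the real and imaginary parts $x,y$ of $D_\tau g_\gamma$ have H\"older seminorm at most $C_\alpha\sigma$. Thus $x+wy\in K_\tau$ for real $|w|\le H\coloneqq1/(C_\alpha\sigma)-1$. For small $\tau$, we also have $u(x+wy)\le1$ for complex $|w|\le H$. By \eqref{half}, $\phi(\gamma)\le(4/\pi)\arctan(1/H)=O(\sigma)$ on this line. The three lines theorem for subharmonic functions gives
\[
\cB_\alpha(\sigma\tau^\alpha)\le\sup_u\phi(0)\le\frac{\alpha}{\alpha+1/2-\eta}\Big(\frac12+o(1)\Big)+O(\sigma).
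\]
Let $\tau\to0$, and then let $\sigma,\eta\to0$. \qed

\subsection{Proof of Theorem \ref{mono}}

\emph{Lower bound.} Choose $q_0(r)<b_1<b$ and put $\e=e^{-b_1N}$. Let $J=(\sqrt2,\infty)$, and define
\[
\omega=\e P_r(J)\le e^{-N(1+b_1-q_0(r))},\qquad Q=(1-\omega)P_0+\omega P_r(\cdot\mid J).
\]
By convexity, $\KL(Q\|P_0)\le\omega\,\KL(P_r(\cdot\mid J)\|P_0)=O(N\omega)$, so \eqref{klsmall} holds with $P=P_0$. Start from $\theta=0$ and choose one of the $M$ intervals of Section \ref{LB1} uniformly. Let the normalized sums on this interval have law $Q$, keeping the residuals from the interval averages unchanged. By Lemma \ref{hide}, any test rejects these data with probability at most its Type I error plus $o(1)$.

Off $J$ we have $\e\,dP_r/dP_0\le e^{-N(b_1-q_0(r))}\le1-\omega$ for large $N$. So $Q=\e P_r+(1-\e)Q'$ for some probability measure $Q'$. Replace each draw from $Q'$ by a draw from $P_{-H}$. As $H\to\infty$ with $p$ fixed, the probability that this raises any entry tends to zero. In the limit, it cannot increase the rejection probability of a monotone test. The modified data come from a prior that gives $H_1$ probability $1-o(1)$. Hence the risk is at least $1-o(1)$.

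\emph{Upper bound.} Take $V=e^{(1-\zeta)N}$, $\tau=\sqrt{2(1-\zeta)}>r$ and $T(w)=V\one\{w>\tau\}$. Then $\E_xT^2=V\E_xT$ for all $x$, and $\E_xT\le1$ for $x\le0$. For $x\ge r$, we have $\E_xT\ge\exp\{N(1-\zeta-(\tau-r)^2/2-o(1))\}$. The exponent tends to $q_0(r)$ as $\zeta\to0$. So Lemma \ref{sum} applies for small $\zeta$, and its test is monotone.

\emph{Comparison.} On $[1/\sqrt3,1/\sqrt2)$ we have $\underline q(r)-q_0(r)=(r-1/\sqrt2)^2>0$. On $(0,1/\sqrt3]$, the ratio $\underline q(r)/\sqrt r$ is constant and $q_0(r)/\sqrt r$ is increasing, so the strict inequality persists. \qed

\section{Technical Lemmas}\label{lemmas}

\begin{lemma}\label{basic}
\begin{enumerate}
\item Let $K$ be compact and $\Pi$ an orthogonal projection of finite rank. Then $U_{\Pi K}(\Pi x)\le U_K(x)$. If $u=u\circ\Pi\in\cU(K)$, then the restriction of $u$ to the range of $\Pi$ belongs to $\cU(\Pi K)$.
\item For $0<\sigma\le1$, we have $U_{\sigma K}(\sigma x)\ge\sigma^2U_K(x)$.
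\item For closed $K\subseteq\R^d$ and $K^{(R)}=K\cap\{|x|\le R\}$, we have $\limsup_{R\to\infty}U_{K^{(R)}}(x_1)\le U_K(x_1)$ for every $x_1\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Projections do not increase distances and $q$ is nondecreasing. So $v\circ\Pi\in\cU(K)$ for every $v\in\cU(\Pi K)$. For the second claim, take $x,y$ in the range of $\Pi$ and $k\in K$. Then $u(\Pi k)=u(k)\le0$, and
\[
u(x+iy)=u(x+k-\Pi k+iy)\le q(|x-\Pi k|)+|y|^2/2.
\]

(2) By \eqref{q}, $\sigma^2q(r/\sigma)\le q(r)$. So $\sigma^2u(\cdot/\sigma)\in\cU(\sigma K)$ for every $u\in\cU(K)$.

(3) Given $\eta\in(0,1)$, take $R$ so large that $\dist(x,K^{(R)})=\dist(x,K)$ whenever $|x|^2\le2/\eta$. For $u\in\cU(K^{(R)})$, put $u'=(1-\eta)u-\eta\re(z\cdot z)/2$. This function satisfies \eqref{comp} for $K$ where $|x|^2\le2/\eta$, and it is at most $|y|^2/2$ elsewhere. Hence $u'\in\cU(K)$, and $U_K(x_1)\ge(1-\eta)U_{K^{(R)}}(x_1)-\eta|x_1|^2/2$.
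\end{proof}

\begin{lemma}\label{pair}
Given $R>0$ and $0\le b_0<b_1$, there are $\zeta>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and all $d$. Suppose that $K$ and $x_1$ lie in $\{x\in\R^d:|x|\le R\}$ and that $U_K(x_1)\le b_0$. Put $\e=e^{-b_1N}$. Then there are finitely supported priors $G_0,G_1$ on $K$ such that $P=P_{G_0}$ and $Q=(1-\e)P_{G_1}+\e P_{x_1}$ satisfy $\KL(Q\|P)\le e^{-(1+\zeta)N}$.
\end{lemma}

\begin{proof}
Put $\zeta=(b_1-b_0)/4$ and $V=e^{(1+2\zeta)N}$. For a pair $(P,Q)$ of the stated form, let $\Lambda=dQ/dP$. Pointwise maximization gives
\[
D(P,Q)\coloneqq\max_{|T|\le1}\big\{\E_QT-\E_PT-\E_PT^2\big\}=\tfrac14\E_P[(\Lambda-1)^2;\Lambda\le3]+\E_P[\Lambda-2;\Lambda>3].
\]
We claim that $D<1/V$ for some pair. Suppose not.

\emph{Step 1: one statistic for all pairs.} The expression in braces is affine in $(G_0,G_1)$. It is concave and upper semicontinuous in $T$ on the unit ball of $L^\infty$, which is compact in the weak-$*$ topology. Under these conditions the maximum and the infimum may be exchanged \citep[Theorem 2]{Fan}. So there is $T_0$ with $|T_0|\le1$ whose mean $m_0(x)=\E_xT_0$ satisfies
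\[
(1-\e)m_0(x')+\e m_0(x_1)-m_0(x)-\E_xT_0^2\ge1/V\qquad(x,x'\in K).
\]
Put $c_0=\inf_Km_0$ and $\Delta=\e(m_0(x_1)-c_0)$. Then $(m_0(x)-c_0)+\E_xT_0^2+1/V\le\Delta$ on $K$. The statistic $T=(T_0-c_0)/\Delta$ and its mean $m$ therefore satisfy
\[
|T|\le2V,\qquad m(x_1)=1/\e,\qquad0\le m(x)\le1\ \text{ and }\ \E_xT^2\le1/\Delta+1\le2V\ \text{ on }K.
\]

\emph{Step 2: a competitor.} The formula
\[
m(z)=(N/2\pi)^{d/2}\int T(w)\,e^{-N(w-z)\cdot(w-z)/2}\,dw
\]
extends $m$ to an entire function, and $|m(x+iy)|\le e^{N|y|^2/2}\,\E_x|T|$. For $x_0\in K$ and $k\ge2$, we have $\E_{x_0}|T|^k\le(2V)^{k-1}$. So for $t\in[1/2,1)$, H\"older's inequality gives
\[
\E_x|T|\le\big(\E_{x_0}|T|^{\frac1{1-t}}\big)^{1-t}\Big(\E_{x_0}\Big(\frac{dP_x}{dP_{x_0}}\Big)^{\frac1t}\Big)^t\le(2V)^t\exp\Big\{N\,\frac{1-t}{2t}\,|x-x_0|^2\Big\}.
\]
Optimize over $t$ and $x_0$. Once $\zeta N\ge\log2$, this shows that $u=\max\{0,N^{-1}\log|m|-3\zeta\}$ belongs to $\cU(K)$. But $u(x_1)\ge b_1-3\zeta>b_0$. This contradiction proves the claim.

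\emph{Step 3: relative entropy.} Take a pair with $D<1/V$. Since $\E_P[\Lambda-1;\Lambda\le3]\le0$,
\[
\E_Q[\log\Lambda;\Lambda\le3]\le\E_P[\Lambda(\Lambda-1);\Lambda\le3]\le4D.
\]
Next, $\omega\coloneqq Q(\Lambda>3)\le3D$. Joint convexity of the $\chi^2$ divergence gives $\E_Q\Lambda\le e^{4R^2N}$. By Jensen's inequality, $\E_Q[\log\Lambda;\Lambda>3]\le\omega(4R^2N+\log(1/\omega))$. So $\KL(Q\|P)\le CN/V$, where $C$ depends only on $R$ and $\zeta$.
\end{proof}

\begin{lemma}\label{hide}
Compare a $p\times M$ array of independent draws from $P$ with the array in which one uniformly chosen column is drawn from $Q^{\otimes p}$. The total variation distance between their laws tends to zero if $p\,\KL(Q\|P)\to0$, or if $M\to\infty$ and $p\,\KL(Q\|P)=o(\log M)$.
\end{lemma}

\begin{proof}
The first case follows from convexity and Pinsker's inequality. In the second, the likelihood ratio is $M^{-1}\sum_w\Lambda_w$, where $\Lambda_w$ is the likelihood ratio of column $w$. Under $Q^{\otimes p}$ we have $\E(\log\Lambda_w)_+\le p\,\KL(Q\|P)+1$, so $Q^{\otimes p}(\Lambda_w>\sqrt M)\to0$. Under the first law, the variables $\Lambda_w\one\{\Lambda_w\le\sqrt M\}$ are thus independent, with mean $1-o(1)$ and variance at most $\sqrt M$. Their average tends to $1$ in $L^1$, and the remainder has mean $o(1)$.
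\end{proof}

\begin{lemma}\label{berg}
Let $u$ be continuous and psh on $\CC^d$. For each $N\ge1$ there is an entire function $m$, nonnegative on $\R^d$, with the following properties.
\begin{enumerate}
\item $|m(z)|\le C_dN^{2d}(1+|z|^2)^{d+2}\exp\{N\sup u\}$, where the supremum is over the balls of radius $1/N$ around $z$ and $\bar z$.
\item $m(x)\ge e^{N(u(x)-o(1))}$ as $N\to\infty$, uniformly on compact subsets of $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the construction of \citet{Dem}. Consider the Hilbert space of entire functions with
\[
\|f\|^2=\int_{\CC^d}|f|^2e^{-Nu}(1+|z|^2)^{-d-2}<\infty,
\]
and let $(e_k)$ be an orthonormal basis. Put $B(z)=\sum_k|e_k(z)|^2=\sup_{\|f\|\le1}|f(z)|^2$ and
\[
m(z)=\sum_ke_k(z)\overline{e_k(\bar z)}.
\]
The series converges locally uniformly, so $m$ is entire. We have $m=B$ on $\R^d$ and $|m(z)|^2\le B(z)B(\bar z)$. The mean value inequality for $|f|^2$ on balls of radius $1/N$ gives (1).

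For (2) we use \citet[Theorem 4.4.2]{Hor}: if $\varphi$ is psh on $\CC^d$, possibly with the value $-\infty$, and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial w=g$ has a solution with
\[
\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.
\]
Let $x$ range over a compact set and fix $\eta>0$. Choose $\varrho>0$, independent of $x$, so that $u\ge u(x)-\eta$ within distance $2\varrho$ of $x$. Let $\psi$ be the translate to $x$ of a fixed smooth function that equals $1$ on the ball of radius $\varrho$ and vanishes outside the ball of radius $2\varrho$.

Apply the theorem with $g=\bar\partial\psi$ and $\varphi=Nu+2d\log|z-x|$. The solution $w$ is holomorphic near $x$. It vanishes at $x$, because $|z-x|^{-2d}$ is not locally integrable. So $f=\psi-w$ is entire and $f(x)=1$. Since $|z-x|^{2d}\le C(1+|z|^2)^d$, we get $\|f\|^2\le C'e^{-N(u(x)-\eta)}$, with $C'$ independent of $N$ and $x$. Hence $B(x)\ge e^{N(u(x)-\eta)}/C'$.
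\end{proof}

\begin{lemma}\label{stat}
Let $K\subseteq\R^d$ be closed, let $S_0\subseteq\R^d$ be compact, and let $b_1\in(0,1)$. Suppose that some $u_0\in\cU(K)$ exceeds $b_1$ on $S_0$. Let $\xi_N\to0$. Then there is $\zeta>0$ such that for all large $N$, with $V=e^{(1-\zeta)N}$, some function $T:\R^d\to\R$ satisfies:
\begin{enumerate}
\item[(i)] $|T|\le2V$, and $\E_xT^2\le4V\E_xT$ for every $x\in\R^d$;
\item[(ii)] $\E_xT\le2$ if $\dist(x,K)\le\xi_N$;
\item[(iii)] $\E_xT\ge e^{b_1N}$ if $\dist(x,S_0)\le\xi_N$ or $\dist(x,K)\ge4$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the mean function.} Take $0<\zeta<(1-b_1)/2$ so small that the psh function
\[
u=(1-2\zeta)u_0-\zeta\re(z\cdot z)/2-\zeta
\]
exceeds $b_1$ on $S_0$. Then $u\le-\zeta$ on $K$. Since $q\ge1/2$,
\[
u(x+iy)\le q(\dist(x,K))-2\zeta+(1-\zeta)|y|^2/2-\zeta|x|^2/2.
\]
Let $m$ be given by Lemma \ref{berg}. On a ball of radius $1/N$, the right side above varies by $O((1+|z|)/N)$. This variation and the polynomial factors in Lemma \ref{berg}(1) are absorbed by $e^{\zeta N|z|^2/4+o(N)}$. So, uniformly in $x$ and $y$,
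\begin{equation}\label{mbound}
N^{-1}\log|m(x+iy)|\le q(\dist(x,K))-2\zeta+\big(\tfrac12-\tfrac\zeta4\big)|y|^2-\tfrac\zeta4|x|^2+o(1).
\end{equation}
For large $N$, we have $m(x)\le1/2$ whenever $\dist(x,K)\le\xi_N$. If $|x|^2\ge4/\zeta$, this follows from \eqref{mbound}. Otherwise it follows from Lemma \ref{berg}(1) and the uniform continuity of $u$ on bounded sets. By Lemma \ref{berg}(2), $m(x)\ge e^{b_1N}$ whenever $\dist(x,S_0)\le\xi_N$.

\emph{Step 2: an unbiased estimate.} Put $T_0(w)=\E\,m(w+iZ/\sqrt N)$, which is real because $m(\bar z)=\overline{m(z)}$. Let $Z'$ be an independent copy of $Z$. Then
\[
\E_xT_0=\E\,m\big(x+(Z'+iZ)/\sqrt N\big)=m(x).
\]
Indeed, \eqref{mbound} gives integrability, and the law of $Z'+iZ$ is invariant under multiplication by $e^{i\phi}$, so the mean value property applies.

By \eqref{mbound} and Cauchy's theorem, we may shift the contour one coordinate at a time. For every $x\in\R^d$,
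\[
T_0(w)=(N/2\pi)^{d/2}\int m(x+iy)\,e^{N(x+iy-w)\cdot(x+iy-w)/2}\,dy.
\]
Hence $N^{-1}\log|T_0(w)|\le q(\dist(x,K))+|x-w|^2/2-2\zeta+o(1)$. First take $x=w$ and use $q\le1$. Then take $x$ midway between $w$ and a nearest point of $K$, and use $q(r)\le(1+r^2)/2$. Together these give, uniformly in $w$,
\begin{equation}\label{Tbound}
N^{-1}\log|T_0(w)|\le\min\big\{1,\ \tfrac12+\tfrac14\dist(w,K)^2\big\}-2\zeta+o(1).
\end{equation}

\emph{Step 3: distant signals and second moments.} Put
\[
T_1(w)=T_0(w)+e^{(1-2\zeta)N}\one\{\dist(w,K)>3\}.
\]
This function also satisfies \eqref{Tbound}, so $|T_1|\le V$. For every $x$ we have $\E_xT_1\ge m(x)\ge0$. If $\dist(x,K)\ge4$, then $\E_xT_1\ge e^{(1-2\zeta)N}\P(|Z|<\sqrt N)\ge e^{b_1N}$.

Now let $\dist(x,K)\le\xi_N$ and $w=x+Z/\sqrt N$. On the event $|Z|\le2\sqrt N$, we have $N\dist(w,K)^2\le|Z|^2+o(N)$. The complement has probability $e^{-2N+o(N)}$. Therefore $\E_xT_1\le1$, and
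\[
\E_xT_1^2\le e^{N(1-4\zeta+o(1))}\,\E\big[e^{|Z|^2/2};\,|Z|\le2\sqrt N\big]+e^{o(N)}\le V,
\]
because the last expectation is $O(N^{d/2})$.

Finally, put $T=T_1+T_1^2/V$. Then $|T|\le2|T_1|$ and $\E_xT\ge\E_xT_1^2/V$, which gives (i). Properties (ii) and (iii) follow from the bounds on $T_1$.
\end{proof}

\begin{lemma}\label{sum}
Assume \eqref{cal}. Fix $\zeta>0$ and $b_1>b$, and let $V\le e^{(1-\zeta)N}$. For each of at most $n$ locations $t$, let $T_{1t},\dots,T_{pt}$ be independent, with $|T_{jt}|\le2V$ and $\E T_{jt}^2\le4V\E T_{jt}$. Suppose that every mean is at most $3$ under $H_0$. Suppose that under $H_1$, at some location, at least $s$ means are at least $e^{b_1N}/2$. Then the test that rejects when $\max_t\sum_jT_{jt}>4p$ has risk tending to zero.
\end{lemma}

\begin{proof}
All means are nonnegative. Under $H_0$, each sum has mean at most $3p$ and variance at most $12Vp$. By Bernstein's inequality and a union bound, the Type I error is at most $n\exp\{-p/(26V)\}$. This tends to zero, because $p/V\ge p^{a+(1-a)\zeta}$.

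Under $H_1$, one sum has mean $\mu\ge se^{b_1N}/2\ge pe^{(b_1-b)N}/2$, which exceeds $8p$ for large $p$. Its variance is at most $4V\mu$. By Chebyshev's inequality, the Type II error is at most $16V/\mu\le2V/p\to0$.
\end{proof}

\end{document}
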